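# Nonparametric Estimation of the Minimum Expected Shortfall: When Does Smoothing Help?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen (2008) found that kernel smoothing, which improves the sample Value at Risk, brings no comparable improvement to the sample expected shortfall. We ask whether any estimator can improve on the sample version of the smallest expected shortfall attainable with $d\ge2$ assets. The observations are independent, identically distributed and bounded, and the optimal portfolio is interior and nondegenerate. The density ranges over a small neighbourhood in a Hölder ball of smoothness $\beta$. If $\beta<\sqrt2$, no estimator lowers the mean square error uniformly by more than the worth of a bounded number of observations. For $d\ge3$, under an explicit condition on the centre of the neighbourhood, $\sqrt2$ is the exact threshold. For every $\beta>\sqrt2$ the largest uniform saving is then of order
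$$n^{2(\beta-1)/\max\{2\beta+1,\ \beta+3,\ 6-\beta\}}$$
observations, and a kernel correction attains it. For two assets, under analogous conditions, the threshold is $3/2$.

**KEYWORDS:** deficiency, expected shortfall, kernel smoothing, portfolio selection, sample average approximation, second order minimaxity.

## 1. INTRODUCTION

Let $Y$ be the loss on a reference asset, and let $Z\in\mathbb R^{d-1}$ collect the differences between $Y$ and the losses on $d-1$ other assets. A fully invested portfolio with weights $b$ on those assets loses $Y-b^\top Z$. For a fixed $p\in(0,1)$, its Value at Risk (VaR) is the $(1-p)$-quantile of this loss, and its expected shortfall (ES) is the mean loss beyond the VaR. By Rockafellar and Uryasev (2000), the smallest ES over a compact convex set $\mathcal B$ of weights is
$$\mu=\min_{\nu\in\mathbb R,\ b\in\mathcal B}\big\{\nu+p^{-1}E(Y-\nu-b^\top Z)_+\big\}.\tag{1}$$
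The standard estimator $\hat\mu$ replaces the expectation by a sample mean.

Whether such estimators should be smoothed is an old question. Smoothing improves sample quantiles at second order (Falk 1984; Sheather and Marron 1990; Chen and Tang 2005). Scaillet (2004) introduced a kernel ES estimator for portfolio analysis. For a single loss series, Chen (2008) showed that this estimator lacks the variance reduction found for the VaR while acquiring a bias.

For optimal values such as (1), first order theory is given by Shapiro (1991) and Krätschmer (2021), and Zhou and Yuan (2026) study efficient estimation of the weights. Dentcheva and Lin (2021) proved that smoothing can reduce the bias of a sample optimal value; see also Dentcheva, Lin and Penev (2022). Dentcheva and Lin observed smaller mean square errors numerically, but their bound on the error is that of the sample estimator plus a positive term. These results concern particular estimators. They leave open how much can be gained by any estimator, and how much smoothness a gain requires.

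This paper answers both questions for (1), locally and for independent bounded observations. Gains are measured in observations saved, following Hodges and Lehmann (1970). The answer depends on the motion of the hyperplane $y=\nu+b^\top z$, along which the influence function of $\mu$ has a kink. When the distribution is moved in its least favourable direction, the hyperplane moves too and spreads the kink out. With several assets the hyperplane can rotate, and near its pivot the kink is spread less. We show that an estimator can exploit this by smoothing only near the pivot. The number $\sqrt2$ arises because the motion itself can be as rough as the density permits.

Second order minimax theory goes back to Levit (1980) and Bickel (1981). The closest nonparametric results that we know are those of Golubev and Levit (1996) for distribution functions, where the singularity of the influence function does not move. Our least favourable paths are versions of the universal least favourable submodels of van der Laan and Gruber (2016), and our information inequality is of the van Trees type (Gill and Levit 1995). We also use the principle that irregular curves have regular occupation measures (Berman 1973; Geman and Horowitz 1980).

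Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $X_i=(Y_i,Z_i)$, $1\le i\le n$, be independent with density $f$. Write $P$ for expectation under $f$ and $P_n$ for the sample mean. For $x=(y,z)$ and $w\in\mathbb R^d$, put
$$\bar z=(1,z^\top)^\top,\qquad r_w(x)=y-w^\top\bar z,\qquad \langle G\rangle_w=\int G(w^\top\bar z,z)\,dz .$$
Let $e=(1,0,\dots,0)^\top$ and $J=I_d-p\,ee^\top$, and let $I(\cdot)$ denote an indicator. Define
$$M(w)=e^\top w+p^{-1}P(r_w)_+,\qquad M_n(w)=e^\top w+p^{-1}P_n(r_w)_+ .$$
Let $u=u(f)$ and $\hat u$ minimize these functions over $\mathbb R\times\mathcal B$. Then $\mu=M(u)$ and $\hat\mu=M_n(\hat u)$. We abbreviate $r=r_u$ and $\hat r=r_{\hat u}$.

The correction to $\hat\mu$ uses two vectors. With $H=\langle\bar z\bar z^\top f\rangle_u$, they are
$$v_1=H^{-1}JP[\bar z r_+],\tag{2}$$
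$$v_2=H^{-1}\Big(JP\big[\bar z\{r_+^2-(v_1^\top\bar z)I(r>0)\}\big]-\big\langle\bar z(v_1^\top\bar z)^2\partial_yf\big\rangle_u\Big).\tag{3}$$
They will turn out to be the velocity and the acceleration of $u$ along the least favourable path.

Fix three infinitely differentiable functions supported in $[-1,1]$:

- a symmetric probability density $K$, with $K_\tau(s)=\tau^{-1}K(s/\tau)$;
- a cutoff $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$;
- a function $W$ with $W(0)=1$ and $\int s^iW''(s)\,ds=0$ for all integers $0\le i<\beta$. The moment conditions are automatic if $\beta\le2$.

Define $\hat v_1,\hat v_2$ from (2) and (3) by replacing $P$, $r$ and $v_1$ with $P_n$, $\hat r$ and $\hat v_1$. For polynomials $\pi(z)$, also replace $\langle\pi f\rangle_u$ with $P_n[\pi K_\tau(\hat r)]$ and $\langle\pi\partial_yf\rangle_u$ with $-P_n[\pi K_\tau'(\hat r)]$. If the estimate of $H$ is singular, set both vectors to zero.

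For $\beta>\sqrt2$ and a constant $\kappa>0$, take the bandwidths
$$h=n^{-1/q},\qquad \tau=\kappa h^{\beta-1},\qquad q=\max\{2\beta+1,\ \beta+3,\ 6-\beta\}.\tag{4}$$
Let $k=0$ if $\beta>2$, $k=1$ if $3/2<\beta\le2$, and $k=2$ if $\sqrt2<\beta\le3/2$. For a constant $\lambda>0$, the corrected estimator is
$$\tilde\mu=\hat\mu-\lambda h\,P_n\Big[W''(\hat r/h)\prod_{j=1}^k\chi\big(\tau^j\hat v_j^\top\bar z/h\big)\Big].\tag{5}$$
When $k=0$ the correction acts along the whole estimated hyperplane. When $k\ge1$ it acts only where the first $k$ time derivatives of that hyperplane are small.

## 3. MAIN RESULTS

Let $\|\cdot\|_\beta$ be the Hölder norm on $\mathbb R^d$. It is the sum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the highest of them. Thus $\beta=2$ means a Lipschitz gradient. Fix $d\ge2$, $\beta>0$, a closed ball $\Omega$, a constant $L$, and a density $f_0$ satisfying the following conditions.

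(i) The support of $f_0$ lies in the interior of $\Omega$, and $\|f_0\|_\beta<L$.

(ii) Under $f_0$, $M$ has a minimizer $u$ in the interior of $\mathbb R\times\mathcal B$, and $f_0$ is positive somewhere on $\{r_u=0\}$.

The model $\mathcal P$ consists of all densities $f$ that vanish outside $\Omega$ and satisfy $\|f\|_\beta\le L$ and $\|f-f_0\|_\infty\le\eta$. Throughout, $\eta>0$ is any sufficiently small fixed number. For an estimator $T$, define
$$\Delta_n(T,f)=n^2\{E_f(\hat\mu-\mu)^2-E_f(T-\mu)^2\},\qquad D_n=\sup_T\inf_{f\in\mathcal P}\Delta_n(T,f).$$
The supremum is over all estimators, including those that use knowledge of $\mathcal P$, so $D_n\ge0$. The mean square error of $\hat\mu$ is asymptotic to $\mathrm{Var}(r_+)/(np^2)$. Hence $D_n$ is the best guaranteed improvement, measured on the scale of observations saved.

We use two pivot conditions, in which $u,v_1,v_2$ are computed under $f_0$.

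(P1) There is a point $x_*=(y_*,z_*)$ with $f_0(x_*)>0$, $r_u(x_*)=0$ and $v_1^\top\bar z_*=0$.

(P2) The vectors $v_1,v_2$ are linearly independent, and (P1) holds at a point where also $v_2^\top\bar z_*=0$.

Condition (P2) requires $d\ge3$. Both conditions persist under small $C^1$ perturbations of $f_0$ on $\Omega$.

**Theorem 1.** *Assume (i), (ii) and one of the following:*

- *$\beta>2$;*
- *$3/2<\beta\le2$ and (P1);*
- *$\sqrt2<\beta\le3/2$ and (P2).*

*If $\kappa$ is sufficiently large and then $\lambda$ is sufficiently small, there is $c>0$ such that, for all large $n$,*
$$\inf_{f\in\mathcal P}\Delta_n(\tilde\mu,f)\ge c\,n^{2(\beta-1)/q}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, no estimator has a guaranteed saving of larger order. That is,*
$$D_n\asymp n^{2(\beta-1)/q}.$$

**Theorem 3.** *Assume (i) and (ii). Then $D_n=O(1)$ in each of the following cases:*

*(a) $\beta<\sqrt2$;*

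*(b) $1<\beta<3/2$, and $r_u$, $v_1^\top\bar z$, $v_2^\top\bar z$ have no common zero on the support of $f_0$;*

*(c) $1<\beta<2$, and $r_u$, $v_1^\top\bar z$ have no common zero on the support of $f_0$.*

For a smooth $f_0$ satisfying (i), (ii) and (P2), the theorems give four regimes.

| Smoothness | Order of $D_n$ |
|---|---|
| $\beta<\sqrt2$ | $O(1)$ |
| $\sqrt2<\beta\le3/2$ | $n^{2(\beta-1)/(6-\beta)}$ |
| $3/2<\beta\le2$ | $n^{2(\beta-1)/(\beta+3)}$ |
| $\beta>2$ | $n^{2(\beta-1)/(2\beta+1)}$ |

The exponent does not depend on $d\ge3$. It is continuous at $3/2$ and at $2$, but at $\sqrt2$ it jumps from zero to about $0.18$. If $d=2$, (P1) holds and $v_1,v_2$ are independent, then Theorem 3(b) applies and the threshold is $3/2$. Parts (b) and (c) also show that the pivot conditions cannot simply be dropped from Theorem 1.

The thresholds have the following informal explanation. Along the least favourable path, the log density changes by $\int(y-u_t^\top\bar z)_+dt$, up to a constant. This function has smoothness $1+\alpha$ if the hyperplane spends time $O(s^\alpha)$ within distance $s$ of each point. Nonzero velocity gives $\alpha=1$, and nonzero acceleration gives $\alpha=1/2$. A density of smoothness $\beta$ produces a curve $u_t$ of smoothness $1+\beta$. Where velocity and acceleration both vanish, the best possible exponent is therefore $1/(1+\beta)$. The equation $\beta=1+1/(1+\beta)$ has the positive root $\sqrt2$.

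The results concern orders of magnitude. We do not determine the leading constants or the behaviour exactly at a threshold, and the tuning of (5) depends on $\mathcal P$. The upper bounds on $D_n$ remain valid in every larger model, including models that allow dependent observations. Theorem 1 is proved only under independence.

## 4. EXAMPLES

**Truncated normal losses.** Suppose first that $X$ is nondegenerate normal, that the assets do not all have the same mean, and that the optimum is interior. Write $Z=z_0+z_1r+N$, where $N$ is centred, nondegenerate and independent of $r$. The first order condition $E\{ZI(r>0)\}=0$ gives $pz_0+z_1Er_+=0$. Since $EZ\ne0$, it follows that $z_1\ne0$.

Let $f_r$ be the density of $r$, and let $v_1^\circ$ consist of the last $d-1$ coordinates of $v_1$. Multiplying $Hv_1=JP[\bar zr_+]$ by the matrix $(-z_0,\ I_{d-1})$ yields
$$f_r(0)\,\mathrm{Cov}(N)\,v_1^\circ=z_1\mathrm{Var}(r_+).$$
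So $v_1^\top\bar z$ is not constant and has a zero.

Now multiply the normal density by a smooth compactly supported cutoff, equal to one on a large ball, and renormalize. As the ball grows, $u$, $H$ and $v_1$ converge to their normal values, so (ii) and (P1) hold. Around such a density, with $\beta=2$, the optimal saving has order $n^{2/5}$ for every $L>\|f_0\|_2$.

**Densities satisfying (P2).** Start from a smooth density satisfying (ii) and (P1), and add $\epsilon F(r_u/\epsilon)\zeta(z)$. Here $F$ is smooth and compactly supported, $F(0)=0$, $F'(0)=1$, and the moments of $F$ of orders $0,1,2$ vanish on each half-line. The smooth function $\zeta$ is supported near $z_*$.

For small $\epsilon$ the result is a density with the same $u$, $H$ and $v_1$. The vector $v_2$ changes by $-H^{-1}\int\bar z(v_1^\top\bar z)^2\zeta\,dz$, which can be any vector. We can thus obtain (P2) for every $d\ge3$, and independence of $v_1,v_2$ for $d=2$. Condition (i) holds once $\Omega$ and $L$ are large enough.

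## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line. Dots denote time derivatives, and $\tilde P_n=P_n-P$. Put $m=Pr_+$ and $\psi=r_+-m$.

We write $U_n\prec a_n$, or $U_n=O_\prec(a_n)$, if for all $\epsilon,N>0$,
$$\sup_{f\in\mathcal P}\Pr{}_f(|U_n|>n^\epsilon a_n)=O(n^{-N}).$$
For variables bounded by a power of $n$, such bounds with polynomial $a_n$ pass to moments at the cost of a factor $n^\epsilon$. We also use Hölder interpolation: functions that are bounded in $\|\cdot\|_{\beta'}$ and tend to zero uniformly tend to zero in $\|\cdot\|_\beta$ for $\beta<\beta'$.

The Hessian of $M$ at $w$ is $p^{-1}\langle\bar z\bar z^\top f\rangle_w$. By (ii), for small $\eta$ it is uniformly positive definite near $u(f_0)$, over all continuous densities on $\Omega$ within $\eta$ of $f_0$. By convexity, each such density has a unique minimizer, which is interior, and
$$P[\bar zI(r>0)]=pe,\qquad |u(f)-u(\tilde f)|\le C\|f-\tilde f\|_\infty.\tag{A.1}$$
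The first relation characterizes $u$. Moreover $v_1\neq0$, since
$$\langle(v_1^\top\bar z)f\rangle_u=e^\top Hv_1=(1-p)m>0.\tag{A.2}$$

**Lemma 1.** *Uniformly on $\mathcal P$,*
$$\hat\mu-\mu=p^{-1}P_n\psi+R_n,\qquad ER_n^2\le Cn^{-2}.\tag{A.3}$$
*If $\beta>1$, $\pi$ is a polynomial, and $F$ is one of $I(\cdot>0)$, $(\cdot)_+$, $(\cdot)_+^2$, then*
$$\tilde P_n[\pi\{F(\hat r)-F(r)\}]\prec n^{-3/4},\qquad \hat u-u=\tilde P_n\phi_0+O_\prec(n^{-3/4}),\tag{A.4}$$
*where $\phi_0=H^{-1}\bar zI(r>0)$. Also $P[\phi_0\psi]=v_1$.*

*Proof.* Both minimizers lie in a fixed compact convex set, on which $M(w)-M(u)\ge c|w-u|^2$. The function $M_n-M$ is Lipschitz with constant
$$V_n=p^{-1}\sup_w|\tilde P_n[\bar zI(r_w>0)]|.$$
The maximal inequality for bounded VC classes gives $EV_n^j\le C_jn^{-j/2}$ for every $j\ge1$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Since $M_n(\hat u)\le M_n(u)$, we get $|\hat u-u|\le CV_n$. Furthermore $R_n=M_n(\hat u)-M_n(u)$ lies between $-V_n|\hat u-u|$ and $0$. This proves (A.3).

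The rest is the argument of Bahadur (1966). If $|w-u|\le n^{-1/2+\epsilon}$, then $\pi\{F(r_w)-F(r)\}$ is bounded and has variance $O(n^{-1/2+\epsilon})$. Apply Bernstein's inequality on a grid of mesh $1/n$ in $w$. Within a grid cell, the function changes by at most $C/n$ plus $C$ times the indicator of a slab of width $C/n$. The empirical masses of these slabs are simultaneously $O_\prec(1/n)$. This gives the first part of (A.4).

Almost surely, no hyperplane contains more than $d$ observations. So when $\hat u$ is interior, the subgradient condition gives $P_n[\bar zI(\hat r>0)]=pe+O(1/n)$. Combine this with the first part and with
$$P[\bar zI(r_w>0)]=pe-H(w-u)+O(|w-u|^2)$$
to get the second part. The last assertion follows from (A.1) and (2). ∎

**Lemma 2.** *Let $\sqrt2<\beta\le2$ and $\delta=n^{-1/4}+n^{-1/2}\tau^{-2}$. For $j=1,2$ there are nonrandom vectors $v_{j\tau}=v_j+O(\tau^{\beta+1-j})$ and functions $\phi_j$, bounded by $C\tau^{-j}$ on $\Omega$, such that*
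$$\hat v_j=v_{j\tau}+\tilde P_n\phi_j+O_\prec(\delta n^{-1/2}\tau^{-j}),$$
$$P[\phi_1\psi]=v_2+O(\tau^{\beta-1}),\qquad P[\phi_2\psi]=O(\tau^{\beta-2}).$$

*Proof.* The estimators are functions of finitely many averages $P_n[\pi F(\hat r)]$, where $F$ is as in Lemma 1 or $F=K_\tau^{(i)}$ with $i=0,1$. With $A(w)=P[\pi F(r_w)]$, write
$$P_n[\pi F(\hat r)]=A(u)+\tilde P_n[\pi F(r)+\nabla A(u)^\top\phi_0]+\text{remainder}.$$
Call $A(u)$ the centre of this statistic. Call the covariance of its linear term with $\psi$, namely $P[\pi F(r)\psi]+\nabla A(u)^\top v_1$, its drift.

For $F$ as in Lemma 1, $\nabla A$ is Lipschitz, so the remainder is $O_\prec(n^{-3/4})$ and the drift is bounded. In particular, the drift of $P_n[\bar z\hat r_+]$ is
$$P[\bar z\{r_+^2-(v_1^\top\bar z)I(r>0)\}]-mP[\bar zr_+].\tag{A.5}$$

For $F=K_\tau$, the substitution $y=w^\top\bar z+\tau s$ gives
$$A(u)=\langle\pi f\rangle_u+O(\tau^\beta),\qquad \nabla A(u)=\langle\pi\bar z\,\partial_yf\rangle_u+O(\tau^{\beta-1}).$$
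Also $P[\pi K_\tau(r)\psi]=-mA(u)+O(\tau)$. So the estimate of $H$ has drift
$$\langle\bar z\bar z^\top(v_1^\top\bar z)\partial_yf\rangle_u-mH+O(\tau^{\beta-1}).\tag{A.6}$$

For $F=K_\tau'$, integration by parts gives $A(u)=-\langle\pi\partial_yf\rangle_u+O(\tau^{\beta-1})$ and
$$\nabla A(u)=\tau^{-1}\iint\pi\bar zK'(s)\,\partial_yf(u^\top\bar z+\tau s,z)\,ds\,dz=O(\tau^{\beta-2}),$$
because $\int K'=0$. As $P[\pi K_\tau'(r)\psi]=O(1)$, the drift is $O(\tau^{\beta-2})$.

For $F=K_\tau^{(i)}$, Taylor's formula, Hoeffding's inequality and (A.4) bound the remainder by
$$O_\prec\big(n^{-1}\tau^{-3-i}+|\nabla A(u)|n^{-3/4}\big)=O_\prec(\delta n^{-1/2}\tau^{-1-i}).$$

All centres are bounded, and the centre of the estimate of $H$ is uniformly invertible. The averages entering $\hat v_j$ differ from their centres by $O_\prec(n^{-1/2}\tau^{-j})$, a negative power of $n$. A Taylor expansion of $\hat v_j$ about the centres therefore has quadratic error $O_\prec(n^{-1}\tau^{-2j})$, which is within the stated remainder.

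The drifts obey the chain rule, which gives the bound for $P[\phi_2\psi]$. For $\hat v_1$, insert (A.5) and (A.6) in the derivative of (2). The terms containing $m$ cancel because $Hv_1=JP[\bar zr_+]$, leaving (3) plus $O(\tau^{\beta-1})$. ∎

**Proof of Theorem 1.** Take $\kappa\ge1$, and set
$$\omega=\prod_{j=1}^k(h/\tau^j),\qquad \sigma=\omega h^{\beta+1},\qquad \rho=n^{-1/2}/h.$$
In each of the three cases, (4) gives
$$n\omega h^{2\beta+1}\asymp1,\qquad \sigma^2\asymp\omega h/n,\qquad n\omega h^3\asymp\tau^{-2}\asymp n^{2(\beta-1)/q}.\tag{A.7}$$

Put $\xi_0=u/h$ and $\xi_j=\tau^jv_{j\tau}/h$ for $1\le j\le k$, and define $\hat\xi$ likewise from $\hat u,\hat v_j$. Let
$$S_\xi(x)=W''(y/h-\xi_0^\top\bar z)\prod_{j=1}^k\chi(\xi_j^\top\bar z),$$
so that $\tilde\mu=\hat\mu-\lambda hP_nS_{\hat\xi}$. Put $\Phi_j=\tau^j\phi_j/h$, and take $\delta=n^{-1/4}$ when $k=0$. Lemmas 1 and 2 give
$$\hat\xi-\xi=\tilde P_n\Phi+O_\prec(\rho\delta),\qquad |\Phi|\le C/h.\tag{A.8}$$

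*Step 1: the window.* Under $f_0$, the affine functions $v_j^\top\bar z$, $1\le j\le k$, have linearly independent gradients. Indeed, a nontrivial combination of them is nonzero and vanishes at $z_*$, so it is not constant.

By interpolation, the $v_{j\tau}$ are uniformly close to the values of $v_j$ under $f_0$ when $\eta$ is small and $n$ is large. The functions $v_{j\tau}^\top\bar z$ therefore have uniformly independent gradients and a common zero near $z_*$. Since $h/\tau^j\le1$, a linear change of variables gives, with $z$ restricted to the projection of $\Omega$,
$$\mathrm{Leb}\{z:|\xi_j^\top\bar z|\le2,\ 1\le j\le k\}\le C\omega,\qquad \Big\langle f\prod_{j=1}^k\chi(\xi_j^\top\bar z)\Big\rangle_u\ge c\omega.\tag{A.9}$$
For $k=0$ this follows from (ii). The constants do not depend on $\kappa$.

The moment conditions on $W$ give, uniformly in $y_0$ and $z$,
$$\Big|\int W^{(i)}\{(y-y_0)/h\}f(y,z)\,dy\Big|\le Ch^{\beta+1},\qquad i=2,3,4.\tag{A.10}$$

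*Step 2: expansion.* Let $\xi'$ range over a small fixed ball about $\xi$. By (A.9) and (A.10), $S_{\xi'}$ and its first two $\xi'$-derivatives have means $O(\sigma)$ and variances $O(\omega h)$. They are bounded and Lipschitz in $\xi'$. Bernstein's inequality on a grid of mesh $1/n$ shows that their sample means are $O_\prec(\sigma)$, simultaneously in $\xi'$. By (A.8),
$$P_nS_{\hat\xi}=P_nS_\xi+(P\nabla_\xi S_\xi+\tilde P_n\nabla_\xi S_\xi)^\top\tilde P_n\Phi+O_\prec\{\sigma\rho(\rho+\delta)\}.\tag{A.11}$$
In particular, $E(P_nS_{\hat\xi})^2\le C\sigma^2$.

Multiply (A.11) by $nP_n\psi$ and take expectations. By independence, the product of three centred sample means contributes $O(\omega/n)=o(\omega h^2)$. The remainder contributes $O\{n^\epsilon\omega h^\beta(\rho+\delta)\}$. This is also $o(\omega h^2)$ for small $\epsilon$, because $q>\max\{6-2\beta,\ 8-4\beta,\ 2\beta\}$. Hence
$$nE[P_n\psi\,P_nS_{\hat\xi}]=P[\psi S_\xi]+\sum_{j=0}^k(P\nabla_{\xi_j}S_\xi)^\top P[\Phi_j\psi]+o(\omega h^2).\tag{A.12}$$

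*Step 3: the sign.* Since $\int_0^1sW''(s)\,ds=W(0)=1$,
$$P[\psi S_\xi]=h^2\Big\langle f\prod_{j=1}^k\chi(\xi_j^\top\bar z)\Big\rangle_u+O(\omega h^3+\sigma)\ge\{c-o(1)\}\omega h^2.$$
Lemmas 1 and 2 give
$$\bar z^\top P[\Phi_j\psi]=\tau^{-1}\xi_{j+1}^\top\bar z+O(\tau^\beta/h)\quad(j<k),\qquad P[\Phi_k\psi]=O(\tau^{\min(k,\beta)}/h).$$
The lower limits on $\beta$ in the three cases say precisely that
$$(\beta-1)\{1+\min(k,\beta)\}>1.$$
So both $O$-terms are $o(1/\tau)$. For large $n$ it follows that $|\bar z^\top P[\Phi_j\psi]|\le2/\tau$ for all $j$, wherever $|\xi_i^\top\bar z|\le1$ for $1\le i\le k$.

Each $\nabla_{\xi_j}S_\xi$ is the product of $\bar z$, of $W''(r/h)$ or $W'''(r/h)$, and of a bounded function of $z$ supported in that set. Integrate first in $y$ and use (A.9) and (A.10). The sum in (A.12) is then at most $C\sigma/\tau=C\omega h^2/\kappa$ in absolute value, with $C$ independent of $\kappa$. For large $\kappa$, (A.12) is thus at least $c\omega h^2$.

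Finally, (A.3) gives $|E[R_nP_nS_{\hat\xi}]|\le C\sigma/n=o(\omega h^2/n)$. Therefore
$$\Delta_n(\tilde\mu,f)=n^2\big\{2\lambda hE[(\hat\mu-\mu)P_nS_{\hat\xi}]-\lambda^2h^2E(P_nS_{\hat\xi})^2\big\}\ge(c\lambda-C\lambda^2)\,n\omega h^3.$$
Choose $\lambda$ small and apply (A.7). ∎

The upper bounds on $D_n$ rest on the next lemma.

**Lemma 3.** *Let $f_t\propto e^{g_t}f$ belong to $\mathcal P$ for $t$ in an interval of length $\tau$. Suppose that $g_t(x)$ is continuously differentiable in $t$, with $g_t$ and $\dot g_t$ bounded on $\Omega$. Then*
$$D_n\le C\Big(1+\tau^{-2}+n\sup_t\int\{\dot g_t-(r_{u(f_t)})_+\}^2f_t\Big).$$

*Proof.* Take the interval to be $[0,\tau]$, and call the supremum $\epsilon^2$. The score of the sample is $\ell_t=\sum_i\{\dot g_t(X_i)-E_t\dot g_t\}$. By (A.3),
$$\hat\mu-\mu=\ell_t/(np)+U_t,\qquad E_tU_t^2\le C(n^{-2}+\epsilon^2/n).$$
It suffices to consider $T$ with $\inf_f\Delta_n(T,f)>0$. Then $\Gamma=T-\hat\mu$ has uniformly bounded second moment.

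Let $\varpi$ be the probability density proportional to $t^2(\tau-t)^2$ on $[0,\tau]$. Fubini's theorem and integration by parts give $\int\varpi E_t[\ell_t\Gamma]\,dt=-\int\dot\varpi E_t\Gamma\,dt$. Consequently
$$n^{-2}\int\varpi\Delta_n(T,f_t)\,dt=\int\varpi E_t\Big[2\Gamma\Big(\frac{\dot\varpi}{np\varpi}-U_t\Big)-\Gamma^2\Big]dt\le\int\varpi E_t\Big(\frac{\dot\varpi}{np\varpi}-U_t\Big)^2dt.$$
Since $\int\dot\varpi^2/\varpi=C\tau^{-2}$, the claim follows. ∎

From now on, $f$ is a fixed mollification of $f_0$, and $u,v_1,v_2,H$ refer to $f$. It is infinitely differentiable and supported in the interior of $\Omega$, with $\|f\|_\beta<L$ and $\|f-f_0\|_\infty<\eta$. When $\beta>1$, mollifications converge in $C^1$. We can therefore preserve the independence of gradients in Step 1, or the absence of common zeros in Theorem 3(b) or (c), as needed.

For a curve $u_t$, write $r_t=r_{u_t}$. Its occupation time is
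$$\mathcal O(x,s)=\mathrm{Leb}\{t:|r_t(x)|\le s\},$$
where $t$ ranges over the domain of the curve. Put $\Psi=(\cdot)_+*K-(\cdot)_+$, which is supported in $[-1,1]$. For $0<h\le1$ and a smooth function $\Xi(z)$ with values in $[0,1]$, define
$$g_t=\int_0^t\{(r_s)_++\Xi\,h\Psi(r_s/h)\}\,ds,\qquad f_t=e^{g_t}f\Big/\int e^{g_t}f.\tag{A.13}$$

**Lemma 4.** *For all small $\tau$, there is a curve on $[0,\tau]$ with $u(f_t)=u_t$. Its derivative is Lipschitz, and*
$$\dot u_0=v_1+O(h^2),\qquad \ddot u_t=v_2+O(t+h)\quad\text{for almost every }t.$$
*The range of $\tau$ and the constants do not depend on $h$ or $\Xi$. If $\Xi\equiv0$, the terms in $h$ are absent.*

*Proof.* The integrand in (A.13) is 1-Lipschitz in $r_s$. By (A.1), for small $\tau$ the map $(u_t)\mapsto(u(f_t))$ preserves the continuous curves in a small closed ball about $u$. Its Lipschitz constant in the supremum norm is $C\tau$, so it has a fixed point.

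The fixed point satisfies $\int\{\bar zI(r_t>0)-pe\}e^{g_t}f=0$. By the implicit function theorem it is continuously differentiable, and
$$\langle\bar z\bar z^\top e^{g_t}f\rangle_{u_t}\dot u_t=J\int\bar z(r_t)_+e^{g_t}f+\epsilon_t,\tag{A.14}$$
where
$$\epsilon_t=h^2\iint\{\bar zI(s>0)-pe\}\,\Xi(z)\Psi(s)\,(e^{g_t}f)(u_t^\top\bar z+hs,z)\,ds\,dz.$$
Thus $\dot u_t$ is bounded, and $\dot u_0=v_1+O(h^2)$.

The function $g_t$ is $t$-Lipschitz in $y$, and $\dot g_t=O(h)$ on $\{r_t=0\}$. So $t\mapsto g_t(u_t^\top\bar z,z)$ is Lipschitz, with derivative $O(t+h)$. The matrix and the right side of (A.14) are therefore Lipschitz in $t$, and $\dot\epsilon_t=O(h^2)$. Hence $\dot u_t$ is Lipschitz. Differentiating (A.14) gives
$$H\ddot u_t+\langle\bar z(v_1^\top\bar z)^2\partial_yf\rangle_u=JP[\bar z\{r_+^2-(v_1^\top\bar z)I(r>0)\}]+O(t+h).$$
Comparison with (3) completes the proof. ∎

**Lemma 5.** *In Lemma 4, let $1<\beta\le2$ and $|\nabla^i\Xi|\le Ch^{-i}$ for $i=1,2$. Suppose that $\mathcal O(x,s)\le As^{\beta-1}$ for all $s>0$, at every $x$ where $f(1-\Xi)\neq0$. Then*
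$$\|f_t-f\|_\beta\le C(A+\tau h^{1-\beta}).$$

*Proof.* On $\Omega$, both $g_t$ and its Lipschitz constant are $O(\tau)$. Almost everywhere, $\nabla g_t=(1-\Xi)U+V$, where
$$U=\int_0^tI(r_s>0)\nabla r_s\,ds,\qquad V=\int_0^t\Big\{\Xi\,\nabla r_s\int_{-\infty}^{r_s/h}K+h\Psi(r_s/h)\nabla\Xi\Big\}ds.$$
The function $V$ is bounded by $C\tau$ and has Lipschitz constant $C\tau/h$. Its Hölder constant of exponent $\beta-1$ is thus at most $C\tau h^{1-\beta}$.

The indicators in $U(x)$ and $U(x')$ can differ only when $|r_s(x)|\le C|x-x'|$. Hence
$$|U(x)-U(x')|\le C\,\mathcal O(x,C|x-x'|).\tag{A.15}$$
With $Q=f(1-\Xi)$, we obtain
$$|(QU)(x)-(QU)(x')|\le|Q(x)||U(x)-U(x')|+C\tau|Q(x)-Q(x')|\le C(A+\tau h^{1-\beta})|x-x'|^{\beta-1}.$$
The Lipschitz function $(e^{g_t}-1)f$ has gradient $(e^{g_t}-1)\nabla f+e^{g_t}(QU+fV)$, which obeys the same Hölder bound. The normalizing constant is $1+O(\tau)$. ∎

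**Proof of Theorem 2.** Theorem 1 gives the lower bound. For the upper bound, use (4) with a small $\kappa$, and apply Lemma 4 with
$$\Xi(z)=\prod_{j=1}^k\chi\{\tau^jv_j^\top\bar z/(8h)\}.$$
We claim that, for large $n$,
$$\|f_t-f\|_\beta\le C\tau h^{1-\beta}=C\kappa,\tag{A.16}$$
with $C$ independent of $\kappa\le1$.

If $k=0$, then $\Xi\equiv1$. The derivatives of $g_t$ of order $i\ge1$ are $O(\tau h^{1-i})$ on $\Omega$, and (A.16) follows.

If $k\ge1$, fix $x\in\Omega$ with $\Xi(z)<1$. Then $|\tau^jv_j^\top\bar z/h|>4$ for some $j\le k$. Put $F(t)=r_{t\tau}(x)/h$ for $0\le t\le1$. Since $\tau^3=o(h)$, Lemma 4 gives
$$\dot F(0)=-\tau v_1^\top\bar z/h+o(1),\qquad \ddot F(t)=-\tau^2v_2^\top\bar z/h+o(1).$$
There are two possibilities.

- Suppose $|\tau^2v_2^\top\bar z/h|<1$. Then $|\tau v_1^\top\bar z/h|>4$, so $|\dot F|\ge1$ throughout, and $\mathcal O(x,s)\le2\tau s/h$.
- Otherwise $k=2$, because $\tau^2=o(h)$ when $k=1$. Now $\ddot F$ has constant sign and $|\ddot F|\ge1/2$, so $\mathcal O(x,s)\le C\tau(s/h)^{1/2}$.

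We also have $\mathcal O\le\tau$ and $\beta-1\le1/k$. In both cases, therefore, $\mathcal O(x,s)\le C\tau(s/h)^{\beta-1}$. Lemma 5 proves (A.16).

For small $\kappa$ the path thus lies in $\mathcal P$. As in (A.9), the set where $\Xi\ne0$ has measure $O(\omega)$ within the projection of $\Omega$. So
$$\int\{\dot g_t-(r_t)_+\}^2f_t\le C\omega h^3.$$
Lemma 3 gives $D_n\le C(1+\tau^{-2}+n\omega h^3)$, and (A.7) finishes the proof. ∎

**Proof of Theorem 3(b) and (c).** Take $\Xi\equiv0$. The path does not depend on $h$, so Lemma 5 applies with $h=1$.

In case (b), $|r|+|v_1^\top\bar z|+|v_2^\top\bar z|\ge c$ on the support of $f$. For small $\tau$ and each $x$ in that support, one of $r_t,\dot r_t,\ddot r_t$ therefore has constant sign and is bounded away from zero on $[0,\tau]$. Hence
$$\mathcal O(x,s)\le\min(\tau,Cs^{1/2})\le C\tau^{3-2\beta}s^{\beta-1}.$$
In case (c) the same holds for one of $r_t,\dot r_t$, and $\mathcal O(x,s)\le\min(\tau,Cs)\le C\tau^{2-\beta}s^{\beta-1}$.

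In either case, Lemma 5 puts the path in $\mathcal P$ for a fixed small $\tau$. Lemma 3 gives $D_n=O(1)$. ∎

For part (a) we reverse the construction. We first choose a curve that lingers near no point. We then perturb the density so that this curve is exactly the path of its optimizers.

**Lemma 6.** *Let $0<\alpha<\sqrt2-1$. There is a $C^{2+\alpha}$ curve on $[0,1]$ with $u_0=u$, $\dot u_0=v_1$ and $\ddot u_0=v_2$, such that $\mathcal O(x,s)\le Cs^\alpha$ for all $x\in\Omega$ and $s>0$.*

*Proof.* Put $\vartheta=1+\sqrt2$, so that $\vartheta-2=1/\vartheta=\sqrt2-1$. With $B$ a standard $d$-dimensional Brownian motion, let
$$u_t=u+v_1t+\tfrac12v_2t^2+\int_0^t(t-s)^{\vartheta-1/2}dB_s.$$
By the stochastic Fubini theorem, the last term is a constant times the twice iterated integral of $\int_0^t(t-s)^{\vartheta-5/2}dB_s$. This Gaussian process starts at zero, and its increments have variance $O(|t-t'|^{2(\vartheta-2)})$. Kolmogorov's criterion gives the required smoothness and initial values almost surely.

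Given the Brownian path up to time $t'<t$, the variable $r_t(x)$ is normal with variance at least $(t-t')^{2\vartheta}/(2\vartheta)$, since $|\bar z|\ge1$. The conditional probability that $|r_t(x)|\le s$ is thus at most $\min\{1,Cs(t-t')^{-\vartheta}\}$. The integral of this bound over $t>t'$ is at most $C_1s^{1/\vartheta}$. Successive conditioning at ordered times gives
$$E\,\mathcal O(x,s)^j\le j!\,(C_1s^{1/\vartheta})^j,\qquad j\ge1.$$
Summing the exponential series and applying Markov's inequality yields
$$\Pr\{\mathcal O(x,s)>s^\alpha\}\le2\exp(-cs^{\alpha-1/\vartheta}).$$

Apply this for $s=2^{-i}$ on an $s^2$-net of $\Omega$ with $O(s^{-2d})$ points. By the Borel–Cantelli lemma, almost surely $\mathcal O(x',s)\le s^\alpha$ at all net points $x'$ for all large $i$. Each realized curve is bounded, so for large $i$ every $x\in\Omega$ has a net point $x'$ with $\mathcal O(x,s/2)\le\mathcal O(x',s)$. Almost every realization therefore has the required properties. ∎

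Fix such a curve, and put $g_t=\int_0^t(r_s)_+ds$. By (A.15), $g$ is jointly $C^{1+\alpha}$ on $[0,1]\times\Omega$. For continuous $\varphi$ supported in $\Omega$, let
$$\Lambda_t(\varphi)=\int\{\bar zI(r_t>0)-pe\}e^{g_t}\varphi .$$
This is linear in $\varphi$, and
$$\dot\Lambda_t(\varphi)=J\int\bar z(r_t)_+e^{g_t}\varphi-\langle\bar z(\dot u_t^\top\bar z)e^{g_t}\varphi\rangle_{u_t}.\tag{A.17}$$

**Lemma 7.** *For all small $\tau$, there is a nonnegative function $f^\tau$ supported in $\Omega$ such that $\Lambda_t(f^\tau)=0$ for $\tau\le t\le2\tau$. As $\tau\to0$, $\|f^\tau\|_{1+\alpha}$ stays bounded and $\|f^\tau-f\|_\infty\to0$.*

*Proof. Step 1: the error to be removed.* Put $G(t)=\dot\Lambda_t(f)$. Since $\dot g_t=0$ on $\{r_t=0\}$,
$$\begin{aligned}\dot G(t)={}&J\int\bar z\{(r_t)_+^2-(\dot u_t^\top\bar z)I(r_t>0)\}e^{g_t}f\\&-\big\langle\bar z\{(\ddot u_t^\top\bar z)f+(\dot u_t^\top\bar z)^2(\partial_yf+f\partial_yg_t)\}e^{g_t}\big\rangle_{u_t}.\end{aligned}$$
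This is Hölder continuous with exponent $\alpha$. By (A.1), (2) and (3), $\Lambda_0(f)=G(0)=\dot G(0)=0$. Hence, on $[0,3\tau]$,
$$|G|\le C\tau^{1+\alpha},\qquad|\dot G|\le C\tau^\alpha,\qquad|\Lambda_\tau(f)|\le C\tau^{2+\alpha}.\tag{A.18}$$

*Step 2: two perturbations.* By (A.2), there is a closed ball $\mathcal Z\subset\mathbb R^{d-1}$ on which $v_1^\top\bar z>0$ and $f(u^\top\bar z,z)>0$. For $z\in\mathcal Z$ and $s$ in a fixed short interval starting at zero, $\dot u_s^\top\bar z\ge c$. So $(s,z)\mapsto(u_s^\top\bar z,z)$ is a $C^2$ change of coordinates there.

Choose a smooth $\mathbb R^d$-valued function $\zeta(z)$, supported in the interior of $\mathcal Z$, with $\int\bar z\zeta^\top dz=I_d$. For an $\mathbb R^d$-valued $C^{1+\alpha}$ function $\gamma$ supported in $[\tau/2,5\tau/2]$, define
$$\varphi_\gamma(u_s^\top\bar z,z)=\frac{\zeta(z)^\top\gamma(s)}{\dot u_s^\top\bar z}\exp\{-g_s(u_s^\top\bar z,z)\},\qquad 0\le s\le3\tau,\ z\in\mathcal Z,$$
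and put $\varphi_\gamma=0$ elsewhere. Changing variables in (A.17) gives
$$\dot\Lambda_t(\varphi_\gamma)=-\gamma(t)+(\mathcal K\gamma)(t),\qquad(\mathcal K\gamma)(t)=\int_t^{3\tau}N(t,s)\gamma(s)\,ds,$$
where
$$N(t,s)=J\int\bar z\,\{(u_s-u_t)^\top\bar z\}\exp\Big\{-\int_t^s(u_s-u_{t'})^\top\bar z\,dt'\Big\}\zeta^\top dz.$$
This kernel has two bounded $t$-derivatives, and $N(t,t)=0$.

Next choose a smooth $\mathbb R^d$-valued function $\zeta_1(x)$, compactly supported in $\{f>0,\ r>0\}$, with $J\int\bar z\zeta_1^\top dx=I_d$. For small $\tau$ and $t\le3\tau$, we have $r_t>0$ on its support. So for $\theta\in\mathbb R^d$,
$$\Lambda_t(\zeta_1^\top\theta)=A_t\theta,\qquad A_t=J\int\bar ze^{g_t}\zeta_1^\top dx.$$
The matrix $A_t$ has three bounded derivatives, and $A_0=I_d$.

*Step 3: solving for the perturbations.* Let $\chi_\tau(t)=\chi(t/\tau-3/2)$. It equals one on $[\tau,2\tau]$ and is supported in $[\tau/2,5\tau/2]$. Consider the linear system
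$$\gamma=\chi_\tau\,(G+\mathcal K\gamma+\dot A\theta),\qquad\theta=-A_\tau^{-1}\{\Lambda_\tau(f)+\Lambda_\tau(\varphi_\gamma)\}.\tag{A.19}$$
On $[0,3\tau]$, with $[\cdot]_\alpha$ the Hölder constant, use the norms
$$|\gamma|_*=\tau^{-1-\alpha}\|\gamma\|_\infty+\tau^{-\alpha}\|\dot\gamma\|_\infty+[\dot\gamma]_\alpha,\qquad|\theta|_\circ=\tau^{-3/2-\alpha}|\theta|.$$
By scaling, multiplication by $\chi_\tau$ is bounded in $|\cdot|_*$, uniformly in $\tau$. The function $\mathcal K\gamma$ and its first two derivatives are bounded by $C\tau^2\|\gamma\|_\infty$, $C\tau\|\gamma\|_\infty$ and $C\|\gamma\|_\infty$, respectively. Also $|\Lambda_\tau(\varphi_\gamma)|\le C\tau\|\gamma\|_\infty$. It follows that
$$|\mathcal K\gamma|_*\le C\tau^2|\gamma|_*,\qquad|\dot A\theta|_*\le C\tau^{1/2}|\theta|_\circ,\qquad|\Lambda_\tau(\varphi_\gamma)|_\circ\le C\tau^{1/2}|\gamma|_*.$$
By (A.18), $|G|_*+|\Lambda_\tau(f)|_\circ\le C$. For small $\tau$, the right side of (A.19) is therefore a contraction, and its fixed point satisfies $|\gamma|_*+|\theta|_\circ\le C$.

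Set $f^\tau=f+\varphi_\gamma+\zeta_1^\top\theta$. The first equation of (A.19) gives $\dot\Lambda_t(f^\tau)=0$ on $[\tau,2\tau]$, and the second gives $\Lambda_\tau(f^\tau)=0$. The perturbation is bounded in $C^{1+\alpha}$ and is uniformly $O(\tau^{1+\alpha})$. It is supported where $f$ is bounded away from zero, so $f^\tau\ge0$ for small $\tau$. ∎

**Proof of Theorem 3(a).** Choose $\alpha$ with $\max(0,\beta-1)<\alpha<\sqrt2-1$. Put
$$f_t=e^{g_t}f^\tau\Big/\int e^{g_t}f^\tau,\qquad\tau\le t\le2\tau.$$
These densities are bounded in $C^{1+\alpha}$ and converge uniformly to $f$ as $\tau\to0$. By interpolation, they all lie in $\mathcal P$ for some small $\tau$ that does not depend on $n$.

Lemma 7 and (A.1) show that $u(f_t)=u_t$. Thus $\dot g_t=(r_{u(f_t)})_+$ exactly, and Lemma 3 gives $D_n\le C(1+\tau^{-2})=O(1)$. ∎
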